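# Where Packets Are Lost in Scale-Free Trees with Betweenness-Proportional Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Give every link of an $N$-node linear preferential or uniform attachment tree a capacity equal to its betweenness, and run one TCP flow between every pair of nodes. In the fluid equilibrium of the inverse square-root law with additive losses, every link is full. I determine which links drop the packets. With equal round-trip times, losses concentrate on links that cut off of order $\sqrt N$ nodes. More generally, let a fraction $b$ of the typical round-trip time be proportional to the hop count. If the link dropping a random lost packet cuts off $n$ nodes, then $\ln n/\ln N$ has an explicit limit law on $[0,1/2]$. This law has an atom at $1/2$ exactly when $b$ is below a critical value, about $0.639$ for the Barabási–Albert tree. The losses forming the atom are identified link by link, and have a scaling limit.

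## 1 Introduction

Packet loss is not an external parameter of a computer network. TCP raises its rate until packets are dropped, so loss probabilities are set by the topology, the capacities and the competing flows together.

Fekete [1] studied TCP on a single lossy link, and then the allocation of capacity in growing trees. The best allocation in his simulations was the *mean field strategy*, in which capacity is proportional to edge betweenness. He noted that the loss probabilities of a large network are fixed by its steady state, but did not calculate them. This leaves a question between the two halves of his thesis: **when every link has exactly the capacity its demand calls for, where are the packets lost?**

Load cannot decide this, since all links turn out to be full. I answer the question for the fluid equilibrium with one flow per pair of nodes. With equal round-trip times, the losses avoid both the backbone and the periphery, and settle on links with about $\sqrt N$ nodes below them. Per-hop delay moves part of the losses to smaller scales. Beyond a critical delay it moves all of them.

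Earlier results are collected in Section 2, and the model is defined in Section 3. The equilibrium is analyzed in Section 4. The main results, Theorems 1 and 2, are presented in Section 5, followed by conclusions in Section 6. Three lemmas on the random tree are proved in the Appendix.

## 2 Preliminary results

### 2.1 Traffic modeling

Mathis et al. [2] derived the inverse square-root law: a flow with round-trip time $R$ and loss probability $d$ has throughput proportional to $1/(R\sqrt d)$. Kelly, Maulloo and Tan [3] described rate control as convex optimization with link prices. Massoulié and Roberts [4] and Low [5] developed the versions relevant to TCP. The variational principle (3) below is an instance of their theory.

Fekete, Vattay and Kocarev [6] calculated the distribution of edge betweenness in the trees used here. The closest work on the location of congestion is by Buzna and Carvalho [7]. They computed fair allocations numerically on random networks with unit capacities, and found that links crossed by many paths tend to be saturated. I know of no earlier result locating the losses when capacity matches betweenness.

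### 2.2 Topology modeling

Fix $\alpha\in[0,1)$. The tree $T_N$ grows from a root. Each new node attaches to a node having $q$ children with probability proportional to $1-\alpha+\alpha q$. The case $\alpha=1/2$ is the Barabási–Albert (BA) tree, and $\alpha=0$ is uniform attachment. I use two known facts.

**Splitting** (Janson [8], Pitman [9, Ch. 3]). The branches of the root form a Chinese restaurant process with parameters $(\alpha,1-\alpha)$. Given their sizes, they are independent trees of the same model. Their ranked relative sizes converge to the Poisson–Dirichlet law $\mathrm{PD}(\alpha,1-\alpha)$, whose entries are positive and sum to one.

**Height** (Pittel [10]). The height of $T_N$ divided by $(1-\alpha)\ln N$ converges in probability to the root $\kappa\ge e$ of
$$\kappa(\ln\kappa-1)=\frac{\alpha}{1-\alpha}.$$

## 3 The network model

### 3.1 Flows and losses

Write $T=T_N$ and $D=(1-\alpha)\ln N$. A node $u$ has depth $|u|$ and parent $\bar u$. Its *cluster* $T_u$ consists of $u$ and its descendants, and $n_u=|T_u|$ is called the size of $u$. The last common ancestor of $u$ and $v$ is $u\wedge v$, and their hop distance is $\ell(u,v)$.

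"Link $u$" joins $u$ to $\bar u$. Its capacity is its betweenness $L_u=n_u(N-n_u)$. One flow runs between each unordered pair of distinct nodes, so the fair share is $1$.

Link $u$ has loss probability $p_u\ge0$, and $d(u,v)$ is the sum of these along the route. Fix $b\in[0,1]$. The throughput of a flow is
$$x_{uv}=\frac{w_{uv}}{\sqrt{d(u,v)}},\qquad w_{uv}=\frac1{r(\ell(u,v)/D)},\qquad r(s)=1-b+\frac{bs}{2}.\tag{1}$$
A typical route has about $2D$ hops. Its round-trip time is therefore about $r(2)=1$, of which the fraction $b$ is per-hop delay. The constant of the square-root law is absorbed in the unit of $p$. For large $N$, all $w_{uv}$ are at most
$$w^*=1/r(1/D)\le\min\{2D,\,1/(1-b)\}.$$

In *equilibrium* no link is overloaded, and only full links drop packets. Every link carries a one-hop flow, whose rate must be finite. Hence all $p_y$ are positive and
$$\sum_{\{u,v\}\text{ using link }y}(x_{uv}-1)=0\qquad\text{for every link }y.\tag{2}$$
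These are the stationarity equations of
$$\mathcal E(p)=\sum_{\{u,v\}}\bigl(\sqrt{d(u,v)}-w_{uv}\bigr)^2 .\tag{3}$$
The one-hop terms make $\mathcal E$ strictly convex and coercive on $p\ge0$, with derivative $-\infty$ at the boundary. So the equilibrium exists, is unique, and minimizes $\mathcal E$.

The share of all lost packets that are dropped by link $u$ is
$$\pi_u=\frac{L_up_u}{\sum_vL_vp_v}.$$
My aim is to find this distribution as $N\to\infty$, with $\alpha$ and $b$ fixed.

### 3.2 Clusters along a random line

A *subtree at $y$* is a connected set $S\subset T_y$ containing $y$. Let $Q(S)$ count the pairs of distinct nodes of $T_y$ with $u\wedge v\in S$, and put
$$\theta_y=\max_S\frac{Q(S)}{|S|}.$$
This is the largest number of routes inside $T_y$ that can be cut per deleted node. Ratios of this kind govern the cost-complexity pruning of Breiman et al. [11].

Let $H_y=\{u\in T_y:n_u>n_y/2\}$, which is a path. Deleting it leaves components of size at most $n_y/2$. Therefore
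$$Q(H_y)\ge n_y^2/4\quad(n_y\ge2),\qquad \theta_y\le n_y^2/2.\tag{4}$$

Let $V,V'$ be independent uniform nodes. The *line* is the path from the root to $V$. Denote by $y_k$ its first node of size at most $k$, and by $z(\lambda)$ its first node with $\theta\le\lambda$. Below, "w.h.p." means with probability tending to one, and $C$ is a constant that may change between occurrences.

**Lemma 1.** *Let $1\le k<N$ and $\lambda>0$.*

*(a) The line has a node of size $j<N$ with probability at most $1/j$. Also $\mathbb P(n_V>k)\le C/k$ and $\mathbb P(n_{V\wedge V'}\le k)\le k/N$.*

*(b) If $k\to\infty$ and $k/N\to0$, then $y_k$ exists w.h.p., and $\mathbb P(n_{y_k}\le sk)\to s^{1-\alpha}$ for $0<s\le1$.*

*(c) Uniformly along the line, $|y|=(1-\alpha)\ln(N/n_y)+o_P(D)$. For some $\delta>0$, $\mathbb P(\ell(V,V')\le D/8)=O(N^{-\delta})$.*

*(d) With probability at least $1-C\lambda/k^2$, all line nodes with $n_y>k$ satisfy $n_y^2>\lambda|H_y|$ and $\theta_y>\lambda$.*

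**Lemma 2.** *Fix $\sigma\in(0,1)$ and $\varepsilon>0$, and let $y=y_{N^\sigma}$. There is $\delta>0$ such that w.h.p. both of the following hold.*

- *All nodes of $T_y$ have depth at most $(1+(\kappa-1)\sigma+\varepsilon)D$.*
- *Some $y'\in T_y$ has depth at least $(1+(\kappa-1)\sigma-\varepsilon)D$ and size at least $N^\delta$.*

**Lemma 3.** *There is a random variable $Z\in(0,\infty)$, whose law depends only on $\alpha$, with the following property. If $\lambda\to\infty$ and $N/\sqrt\lambda\to\infty$, then for every bounded continuous $f$,*
$$\mathbb E\bigl[f(n_{z(\lambda)}/\sqrt\lambda)\mid T\bigr]\to\mathbb Ef(Z)\quad\text{in probability}.$$
*Here $n_{z(\lambda)}=0$ if $z(\lambda)$ does not exist.*

## 4 Equilibrium of the TCP flows

### 4.1 The balance equation

Let $y$ be a node other than the root, and let $S$ be a subtree at $y$. Sum (2) over the links leading downward out of $S$, and subtract (2) for link $y$. A flow leaving $T_y$ cancels unless it starts in $S$. A flow inside $T_y$ appears only if $u\wedge v\in S$, and then once for each endpoint outside $S$. Denoting the number of such endpoints by $\nu_{uv}$, we obtain
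$$\sum_{u\in S}X_u=Y(S),\tag{5}$$
where
$$X_u=\sum_{v\notin T_y}(x_{uv}-1),\qquad Y(S)=\sum_{\{u,v\}\subset T_y,\ u\wedge v\in S}\nu_{uv}(x_{uv}-1).$$

Each $X_u$ involves about $N$ flows, while $Y(S)$ involves up to $n_y^2/2$. This is the origin of the scale $\sqrt N$. The difficulty is that (1) is singular, so a few routes with very small loss could dominate either side.

### 4.2 Typical routes

Define the *level* of a node by $g_v=\frac12-d(\mathrm{root},v)$. Levels decrease away from the root, and
$$d(u,v)=2g_{u\wedge v}-g_u-g_v.$$

**Proposition 1.** *In probability, $x_{VV'}\to1$, $g_V\to0$, $g_{V\wedge V'}\to\frac12$, and $2N^{-2}\sum_uL_up_u\to1$.*

*Proof.* Let $\|\cdot\|$ be the $L^2$ norm over the tree and a uniform pair of distinct nodes. By Lemma 1(a,c), $|V|/D\to1$ and $|V\wedge V'|/D\to0$, so $w_{VV'}\to1$ in probability. We have $w\le16$ when $\ell>D/8$, and $w\le2D$ always. Lemma 1(c) then gives $\|w-1\|\to0$.

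As a trial function, put loss $1/2$ on the links with $n_u\le\sqrt N<n_{\bar u}$, and zero elsewhere. Its route losses satisfy $d'\le1$, and $d'(V,V')=1$ w.h.p. by Lemma 1(a). Since the equilibrium minimizes (3),
$$\|\sqrt d-1\|\le\|\sqrt{d'}-1\|+2\|w-1\|\to0.$$
Thus $d(V,V')\to1$ in $L^1$. This proves the first claim. It also proves the last, because $\sum_u L_up_u=\sum_{\{u,v\}}d(u,v)$.

Now sample $k$ uniform nodes $V_1,\dots,V_k$. By the splitting property, they occupy at least three branches of the root with probability tending to one as $N\to\infty$ and then $k\to\infty$. On that event there are $i,j$ with
$$2d(\mathrm{root},V_1)=d(V_1,V_i)+d(V_1,V_j)-d(V_i,V_j).$$
For fixed $k$, all such combinations tend to $1$. Hence $g_V\to0$, and $d(V,V')\to1$ then gives $g_{V\wedge V'}\to\frac12$. ∎

### 4.3 Crossing a random level

Let $t$ be uniform on $(0,\frac12)$ and independent of everything else. Let $z$ be the first node of the line with $g_z\le t$. I will show in Section 5 that link $z$ has asymptotically the distribution $\pi$.

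The random level also controls the singularity. If a route contains a link $y$ with $g_y\le t<g_{\bar y}$, then $d(u,v)\ge|g_v-t|$ for either endpoint $v$. Thus
$$x_{uv}\le w_{uv}\,\omega_v,\qquad \omega_v=1+|g_v-t|^{-1/2}.\tag{6}$$
The average of $\omega_v$ over $t$ is at most $5$, whatever the value of $g_v$.

Call $v$ *typical* if $|g_v|\le\eta$ and $\bigl||v|-D\bigr|\le\eta D$. Call it *remote* if, in addition, $g_{V\wedge v}\ge\frac12-\eta$ and $|V\wedge v|\le\eta D$. By Proposition 1, we can let $\eta=\eta_N\to0$ so slowly that $\mathbb P(V'\text{ is not remote})\le\eta^2$. If $\eta$ decreases slowly enough, the following hold w.h.p.

- **(G1)** $V$ is typical, and $\sum_{v\text{ not remote}}\omega_v\le\eta N$.
- **(G2)** For every line node $y$, $\sum_{v\in T_y\text{ atypical}}\omega_v\le\eta n_y$.
- **(G3)** The error in Lemma 1(c) is at most $\eta D$, and the height of $T$ is at most $2\kappa D$.

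Indeed, (G1) follows from Markov's inequality, and (G3) from Lemma 1 and the height theorem. For (G2) we use the usual maximal inequality argument. The topmost nodes of $T$ violating the bound have disjoint clusters, of total size at most $\eta^{-1}\sum_{v\text{ atypical}}\omega_v$. So $V$ lies in one of them with probability at most $5\eta$.

From now on assume (G1)–(G3), and restrict $t$ to a compact interval $J\subset(0,\frac12)$. Constants may depend on $J$, and the $o(1)$ terms are uniform. For large $N$ the node $z$ exists, since $g_V\le\eta<t$.

**The left side of (5).** Let $y$ be a line node with either $y=z$ or $n_y\le N^{2/3}$. No node of $T_y$ is remote, by the condition on $g_{V\wedge v}$ in the first case and by (G3) in the second. For $u\in T_y$ and remote $v$ we have $u\wedge v=V\wedge v$. Hence
$$x_{uv}=(1+o(1))\,\xi(|u|/D,\,g_u),\qquad \xi(s,g)=\frac1{r(1+s)\sqrt{1-g}} .$$
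For $s\ge0$ and $g\le\frac12$, the function $\xi$ is bounded, nonincreasing in $s$ and increasing in $g$. At most $\eta N$ nodes are not remote, so
$$X_u\ge N\bigl(\xi(|u|/D,g_u)-1-o(1)\bigr).\tag{7}$$
For $y=z$, every route leaving $T_z$ obeys (6). With (G1) this gives
$$X_u\le N\Bigl(\xi(|u|/D,t)-1+o(1)+\eta\max_{v\notin T_z}w_{uv}\Bigr)\le Cw^*N.\tag{8}$$

**The right side of (5).** Always $Y(S)\ge-n_y^2$. Define
$$A_s(t)=\frac{2}{r(s)\sqrt{2t}}-2\qquad(s=1,2),$$
which is bounded below by a positive constant on $J$.

Let $y=z$, and suppose $|z|\ge(1-s/2-o(1))D$. This is automatic for $s=2$. Two typical nodes of $T_z$ have $d\le2t+2\eta$ and $\ell\le(s+o(1))D$. At most $\eta n_z^2+|S|n_z$ pairs have an endpoint that is atypical or in $S$, and each contributes at least $-2$. Therefore
$$Y(S)\ge A_s(t)Q(S)-o(n_z^2)-C|S|n_z.\tag{9}$$

Next let $y$ be a line node with $g_y>t$, and take $S=\{u\in T_y:g_u>t\}$. Every pair contributing to $Y(S)$ obeys (6). Typical pairs with $u\wedge v\in S$ have $\nu_{uv}=2$ and $d\ge2t-2\eta$. Using (G2) for the remaining pairs,
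$$Y(S)\le2\sum_{\substack{\{u,v\}\subset T_y\text{ typical}\\u\wedge v\in S}}\Bigl(\frac{w_{uv}}{\sqrt{2t-2\eta}}-1\Bigr)+2\eta w^*n_y^2\le Cw^*n_y^2.\tag{10}$$

### 4.4 The exponent of the cluster size

Put $\gamma=b(\kappa-1)/2$. By Lemma 2, the deepest nodes of the line's cluster at scale $N^\sigma$ have depth about $(1+(\kappa-1)\sigma)D$. At level $t$, such a node would reach remote nodes at the rate
$$\xi\bigl(1+(\kappa-1)\sigma,\,t\bigr)=\frac1{(1+\gamma\sigma)\sqrt{1-t}}.$$
Define
$$\sigma(t)=\sup\bigl\{\sigma\in(0,\tfrac12):(1+\gamma\sigma)\sqrt{1-t}<1\bigr\}.$$

**Proposition 2.** *In probability, $\ln n_z/\ln N-\sigma(t)\to0$. If $b<1$, then $n_z/\sqrt N$ is bounded in probability.*

*Proof.* It suffices to work with $t\in J$, since $J$ is arbitrary.

*Step 1: a bound near $\sqrt N$.* Apply (5) with $y=z$ and $S=H_z$. By (4), (8), and (9) with $s=2$,
$$n_z^2\le Cw^*N|H_z|.$$
With (G3), this gives $n_z^2\le CN\ln^2N$. If $b<1$, then $w^*$ is bounded, and Lemma 1(d) gives
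$$\mathbb P(n_z>M\sqrt N,\ t\in J)\le C/M^2+o(1).$$

*Step 2: the upper bound.* Fix $0<\varepsilon<\sigma<\frac12$, and consider those $t$ with $\xi(1+(\kappa-1)\sigma-\varepsilon,t)\le1-\varepsilon$. Suppose $n_z>N^\sigma$. Then the node $y'$ of Lemma 2 lies in $T_z$. Let $S$ consist of $T_{y'}$ and the path from $z$ to $y'$.

For $u\in T_{y'}$ and $v\notin T_z$, (G3) gives $\ell(u,v)\ge|u|-|z|\ge\sigma D$. Thus $w_{uv}\le2/\sigma$, and (8) yields $X_u\le-\varepsilon N/2$. The nodes of the path contribute at most $CN\ln^2N$ in total. The left side of (5) is therefore at most
$$-\varepsilon N^{1+\delta}/2+CN\ln^2N.$$
The right side is at least $-n_z^2\ge-CN\ln^2N$, a contradiction. Letting $\varepsilon\downarrow0$ shows that $n_z\le N^\sigma$ w.h.p. on $\{\sigma(t)<\sigma\}$.

*Step 3: the lower bound.* Fix $0<\sigma<\frac12$ and $\varepsilon>0$, and consider those $t$ with $\xi(1+(\kappa-1)\sigma+\varepsilon,t)\ge1+\varepsilon$. Let $y=y_{N^\sigma}$, and suppose $g_y>t$.

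Take $S=\{u\in T_y:g_u>t\}$. Lemma 2 and (7) give $X_u\ge\varepsilon N/2$ on $S$. But (10) gives $Y(S)\le Cw^*N^{2\sigma}=o(N)$, contradicting (5). Hence $g_y\le t$, and so $n_z\ge n_y=N^{\sigma-o_P(1)}$. Letting $\varepsilon\downarrow0$ covers all $t$ with $\sigma(t)>\sigma$. ∎

### 4.5 The exact link

Define
$$t_b=1-(1+\gamma/2)^{-2},\qquad b_c=\frac{4(\sqrt2-1)}{\kappa-1}.$$
Then $t_b<\frac12$ exactly when $b<b_c$. In that case $\sigma(t)=\frac12$ on $(t_b,\frac12)$. Since $\kappa\ge e$, we always have $b_c<1$. Put $B(t)=\xi(\frac12,t)-1$ and
$$\rho(t)=\frac{B(t)}{A_1(t)}=\frac{\bigl[(1-b/4)\sqrt{1-t}\,\bigr]^{-1}-1}{2\bigl[(1-b/2)\sqrt{2t}\,\bigr]^{-1}-2}.\tag{11}$$
This function is positive, continuous and strictly increasing on $(0,\frac12)$.

**Proposition 3.** *If $b<b_c$, then $\mathbb P\bigl(t>t_b,\ z\ne z(N\rho(t))\bigr)\to0$.*

*Proof.* Take $J\subset(t_b,\frac12)$ and fix $M$. The bound $w^*$ is now $O(1)$. By Step 1 above and Lemma 1(d), outside an event of probability $O(M^{-2})+o(1)$ we have both:

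- $n_z\le M\sqrt N$;
- every line node of size greater than $M\sqrt N$ has $\theta>N\max_J\rho$.

*The node $z$.* By (G3), $|z|\ge(\frac12-o(1))D$. For any subtree $S$ at $z$, equations (5), (8), and (9) with $s=1$ give
$$A_1(t)Q(S)\le|S|N\bigl(B(t)+o(1)\bigr).$$
Hence $\theta_z\le N(\rho(t)+o(1))$.

*The nodes above $z$.* Let $y$ be a strict ancestor of $z$ with $n_y\le M\sqrt N$, and let $S=\{u\in T_y:g_u>t\}$. Since $\min J>t_b$, we can fix $\sigma>\frac12$ and $\varepsilon>0$ such that $\xi(1+(\kappa-1)\sigma+\varepsilon,t)\ge1+\varepsilon$ on $J$. The cluster $T_y$ is contained in the cluster of $y_{N^\sigma}$. So Lemma 2, (7), (5) and (10) give
$$\varepsilon N|S|/2\le Y(S)\le Cn_y^2\le CM^2N.$$

It follows that $|S|$ is bounded and that $n_y$ is of order $\sqrt N$. By (G3), every node of $S$ has depth $(\frac12+o(1))D$. The typical pairs in (10) therefore have $\ell=(1+o(1))D$. Applying (7) and (10) again,
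$$|S|N\bigl(B(t)-o(1)\bigr)\le A_1(t)Q(S)+o(N).$$
Hence $\theta_y\ge N(\rho(t)-o(1))$.

*Ties.* We conclude that $z=z(N\rho(t))$, unless some line node of size at most $M\sqrt N$ has $|\theta_y/N-\rho(t)|\le\varepsilon_N$, where $\varepsilon_N\to0$ is deterministic. By (4), such a node has size at least $(N\min_J\rho)^{1/2}$. By Lemma 1(a), the expected number of line nodes in this size range is bounded. Given $T$ and $V$, each of them produces a tie with probability $o(1)$, because $t$ is uniform and $\rho$ is strictly increasing.

Finally let $M\to\infty$, and let $J$ exhaust $(t_b,\frac12)$. ∎

## 5 Discussion

### 5.1 The distribution of losses

**Theorem 1.** *Consider the equilibrium of Section 3.1, with $\alpha\in[0,1)$ and $b\in[0,1]$ fixed. The throughput of a uniformly chosen flow tends to $1$ in probability. The measure $\sum_u\pi_u\,\delta_{\ln n_u/\ln N}$ converges weakly, in probability, to the law on $[0,\frac12]$ with distribution function*
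$$F(\sigma)=\min\Bigl\{1,\ 2-\frac{2}{\bigl(1+b(\kappa-1)\sigma/2\bigr)^2}\Bigr\}\quad(0\le\sigma<\tfrac12),\qquad F(\tfrac12)=1.$$
*Its atom at $\frac12$ has mass $(1-2t_b)_+$, which is positive exactly when $b<b_c$.*

*Proof.* The first claim is in Proposition 1. For the second, put $\mu_u=\mathbb P(z=u\mid T)$. The event $z=u$ means that $V\in T_u$ and $g_u\le t<g_{\bar u}$. Thus $\mu_u\le2n_up_u/N$. Proposition 1 then gives, uniformly in $u$,
$$\pi_u\ge(1-o_P(1))\,(1-n_u/N)\,\mu_u.$$
By Proposition 2, the right sides sum to $1-o_P(1)$. Since $\sum_u\pi_u=1$, it follows that
$$\sum_u|\pi_u-\mu_u|\to0\quad\text{in probability}.\tag{12}$$
The level $t$ is independent of $T$. So Proposition 2 identifies the limit as the law of $\sigma(t)$, which is $F$. ∎

For every $b$, the links with more than $N^{1/2+\varepsilon}$ nodes below them drop a vanishing share of the lost packets, although they are all full. For $b>b_c$, the limit law ends earlier, at the exponent $(\sqrt2-1)/\gamma$.

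| Tree | $\kappa$ | $b_c$ | Largest exponent at $b=1$ |
|---|---|---|---|
| Uniform attachment | $2.718$ | $0.964$ | $0.482$ |
| Barabási–Albert | $3.591$ | $0.639$ | $0.320$ |

The threshold depends on the height constant $\kappa$. The continuous part of the law is thus set by the deepest nodes of each cluster, whose flows have the longest round-trip times.

### 5.2 Links of cluster size $\sqrt N$

The atom can be resolved without solving (2). Let $\theta_u^*$ be the minimum of $\theta$ over $u$ and its ancestors. For each link define
$$\pi_u^*=\frac{2n_u}{N}\,\mathrm{Leb}\bigl\{t\in(t_b,\tfrac12):\ \theta^*_u\le N\rho(t)<\theta^*_{\bar u}\bigr\}.$$

**Theorem 2.** *In the setting of Theorem 1, let $b<b_c$. The following limits hold in probability.*

*(a) $\sum_u(\pi_u^*-\pi_u)_+\to0$ and $\sum_u\pi_u^*\to1-2t_b$. In particular, if $b=0$, then $\sum_u|\pi_u-\pi_u^*|\to0$.*

*(b) With $Z$ as in Lemma 3 and $\rho$ as in (11), every continuous $f$ with compact support in $(0,\infty)$ satisfies*
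$$\sum_u\pi_u\,f\bigl(n_u/\sqrt N\bigr)\to2\int_{t_b}^{1/2}\mathbb Ef\bigl(Z\sqrt{\rho(t)}\bigr)\,dt.$$

*Proof.* By definition, $\pi_u^*=\mathbb P(t>t_b,\ z(N\rho(t))=u\mid T)$. By Proposition 3, this differs by $o_P(1)$ in $\ell^1$ from $\mathbb P(t>t_b,\ z=u\mid T)$. The latter is at most $\mu_u$, and its total mass tends to $1-2t_b$. Together with (12), this proves (a).

For (b), use (12) to replace $\pi$ by $\mu$. Levels $t<t_b$ contribute nothing in the limit, because $\sigma(t)<\frac12$ there. For $t>t_b$, apply Proposition 3, then Lemma 3 with $\lambda=N\rho(t)$, and integrate by dominated convergence. ∎

The limit separates into two factors. The topology determines $Z$, while the TCP law and the delay determine $\rho$.

For equal round-trip times, $t_b=0$ and the limit measure has full mass. Given $\varepsilon>0$, there is then a constant $M$ such that w.h.p. the links with
$$\sqrt N/M\le n_u\le M\sqrt N$$
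drop at least the fraction $1-\varepsilon$ of all lost packets. By Lemma 1(a), the expected number of these links is only $O(\sqrt N)$.

## 6 Conclusions

In the fluid equilibrium, the mean field strategy fills every link and gives almost all flows their fair share. It does not spread the losses according to load. I have derived their limiting distribution for every $\alpha\in[0,1)$ and every delay fraction $b\in[0,1]$. The scale $\sqrt N$ carries all the losses at $b=0$, and a positive share of them exactly when $b<b_c$.

These results concern the static equilibrium with additive losses, exact betweenness capacities and all-pairs traffic. The assumptions matter. If only leaves communicate, capacities count only those flows, and $b=0$, then loss $\frac12$ on every leaf link is an equilibrium. I have not treated perturbed capacities, sparse random traffic, or the time-dependent AIMD model simulated in [1]. The law of $Z$ is constructed below, but I have no closed form for it.

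## Appendix: Mathematical proofs of the applied lemmas

### A.1 Sizes along the line

*Proof of Lemma 1.* At a line node of size $n$, the line stops with probability $1/n$. Otherwise it enters the branch of a uniform node among the other $n-1$.

By exchangeability, the size of this branch is distributed as that of the first table of the Chinese restaurant. This is a Pólya urn with initial weights $1-\alpha$ and $1$. Hence the next size is $j\in\{1,\dots,n-1\}$ with probability proportional to
$$a_j=\frac{(1-\alpha)_{j-1}}{(j-1)!},\qquad\text{where}\quad\frac{a_j}{a_1+\dots+a_j}=\frac{1-\alpha}{j-\alpha}\le\frac1j,$$
and $(\cdot)_j$ is Pochhammer's symbol.

This gives a representation in the manner of the Feller coupling for permutations. Mark each $j<N$ independently with probability $(1-\alpha)/(j-\alpha)$. Start at $N$, descend through the marks, and stop at each visited $j$ with probability $1/j$. By splitting, given the sizes down to a line node of size $j$, its cluster is a copy of $T_j$ in which $V$ is uniform.

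(a) The first claim is immediate, and $\mathbb P(n_V>k)\le1/N+\sum_{j>k}j^{-2}$. The event $n_{V\wedge V'}\le k$ requires $V'\in T_{y_k}$, which has probability at most $k/N$.

(b) The probability of no mark in $(sk,k]$ tends to $s^{1-\alpha}$.

(c) A line node of size $j$ has depth equal to the number of marks in $[j,N)$. The mean of this number is $(1-\alpha)\ln(N/j)+O(1)$. Kolmogorov's inequality bounds all deviations by $O_P(\sqrt{\ln N})$.

Outside an event of probability $O(N^{-1/4})$, we have $n_V\le N^{1/4}$ and $n_{V\wedge V'}>N^{1/2}$. Then $\ell(V,V')$ is at least the number of marks in $(N^{1/4},N^{1/2}]$. Its mean is $D/4+O(1)$, so Chernoff's bound applies.

(d) In a copy of $T_j$, each node of $H_{\rm root}$ lies on the line with probability greater than $\frac12$. The expected number of line nodes of size greater than $j/2$ is at most $2$. Thus $\mathbb E|H_{\rm root}|\le4$. By Markov's inequality, the first assertion fails with probability at most
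$$4\lambda/N^2+\sum_{j>k}4\lambda/j^3\le C\lambda/k^2.$$
The assertion on $\theta$ follows from (4), after replacing $\lambda$ by $4\lambda$. ∎

### A.2 Deep clusters

*Proof of Lemma 2.* By Lemma 1, $n=n_y=N^{\sigma-o_P(1)}$ and $|y|=(1-\sigma+o_P(1))D$. Given $n$, the cluster is a copy of $T_n$. The height theorem gives the first claim.

For the second, fix a small $\delta'>0$. Let $y'$ be a deepest node of this cluster at the time it has $m=\lceil n^{1-\delta'}\rceil$ nodes. Its depth below $y$ is $(\kappa\sigma(1-\delta')+o_P(1))D$, and it is a leaf at that time.

By the Pólya urn, its final size is $1+\mathrm{Bin}(n-m,\beta)$, where $\beta\sim\mathrm{Beta}(1-\alpha,m-1)$. Since $m\beta$ converges in law to a positive Gamma variable, this size exceeds $n^{\delta'/2}$ w.h.p. Take $\delta'<\varepsilon/(2\kappa)$ and $\delta=\sigma\delta'/3$. ∎

### A.3 The limit variable $Z$

*Proof of Lemma 3.* Write $Z_{n,\lambda}=n_{z(\lambda)}/\sqrt\lambda$ for the tree $T_n$. Throughout, $\lambda\to\infty$.

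*Step 1: $n/\sqrt\lambda\to x\in(0,\infty)$.* Label the nodes by words, ranking siblings by decreasing size. By splitting and Skorokhod's theorem, we may assume that $n_u/n\to m_u$ almost surely for every word $u$. Here $(m_u)$ is the multiplicative cascade with independent $\mathrm{PD}(\alpha,1-\alpha)$ splits.

The number of pairs with last common ancestor $u$, divided by $n^2$, tends to
$$\tfrac12\Bigl(m_u^2-\sum_im_{ui}^2\Bigr),$$
because $\sum_{i>k}n_{ui}^2\le n^2/k$. Let $\bar\theta_u$ be the supremum of the averages of these limits over finite subtrees at $u$.

I claim that $\theta_u/n^2\to\bar\theta_u$. A subtree with more than $1/\varepsilon$ nodes has $Q(S)/|S|\le\varepsilon n^2$. In a smaller subtree, delete the nodes other than $u$ of size at most $\varepsilon n$. This lowers the ratio by at most $\varepsilon^2n^2$. The remaining words extend $u$ by at most $1/\varepsilon$ letters, each at most $1/\varepsilon$. So $\theta_u/n^2$ is within $\varepsilon$ of a maximum over a fixed finite family, which proves the claim.

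Any fixed number of steps of the line converges to the size-biased line of the cascade. Masses along that line are products of independent $\mathrm{Beta}(1-\alpha,1)$ variables, and tend to zero. Since $\bar\theta_u\le m_u^2/2$, the line has a first node $u$ with $\bar\theta_u\le x^{-2}$.

Exclude the countably many $x$ for which $x^{-2}$ is an atom of some $\bar\theta_v$. For all other $x$, $Z_{n,\lambda}$ converges in law to $xm_u$. Put $\psi(x)=\mathbb Ef(xm_u)$.

*Step 2: $n/\sqrt\lambda\to\infty$.* By Lemma 1(d), with probability $1-O(M^{-2})-o(1)$ the node $z(\lambda)$ is determined inside the cluster of $y_{M\sqrt\lambda}$. By Lemma 1(b), the size of this cluster divided by $\sqrt\lambda$ tends in law to $MU$, where $U\sim\mathrm{Beta}(1-\alpha,1)$. As $U$ has a density, Step 1 gives
$$\mathbb Ef(Z_{n,\lambda})=\mathbb E\psi(MU)+O(\|f\|_\infty M^{-2})+o(1).$$
Letting $M\to\infty$ shows that the left side converges, to a limit independent of the sequence $(n,\lambda)$.

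Moreover, $\mathbb P(Z_{n,\lambda}>M)=O(M^{-2})$. By (4), $z(\lambda)$ is at or above $y_{\sqrt\lambda}$, so $\mathbb P(Z_{n,\lambda}\le s)\le s^{1-\alpha}+o(1)$. The laws are therefore tight in $(0,\infty)$, and their limit defines $Z$.

*Step 3: conditioning on the tree.* Choose $k$ with $\sqrt\lambda\ll k\ll N$. Condition on the part of $T$ outside its maximal clusters of size at most $k$, and on the sizes $n_i$ of these clusters. The clusters are then independent copies of $T_{n_i}$.

By Lemma 1(a,d), up to an $L^1$ error $O(\lambda/k^2+1/k)$,
$$\mathbb E[f(Z_{N,\lambda})\mid T]=\sum_i\frac{n_i}{N}\,\mathbb E[f(Z_{n_i,\lambda})\mid\text{cluster }i].$$
The conditional variance of this sum is at most $\|f\|_\infty^2k/N\to0$. Its conditional mean tends to $\mathbb Ef(Z)$ by Step 2, because $n_{y_k}/\sqrt\lambda\to\infty$ in probability. ∎
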